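# A Short Proof of Finite Termination for a Direct Method for the Stieltjes Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

After discretization and subtraction of the obstacle, an obstacle problem asks for a vector $u\in R^n$ with

$$Au\ge b,\qquad u\ge 0,\qquad u^T(Au-b)=0. \tag{1}$$

Throughout this note $A$ is a *Stieltjes matrix*: it is symmetric and positive definite, and $a_{ij}\le 0$ for $i\ne j$. For such matrices S.-Z. Zhou [1] proved that (1) can be solved through a sequence of linear systems on growing index sets, and bounded their number in terms of the support of $u$. We give a shorter proof of this result, with the same hypotheses and the same bound.

The method goes back to Chandrasekaran [2] and, in a geometric setting, to Zariski (see [3, §5]). The earlier analyses known to us carry sign information from each step to the next. The pivoting proof, which also covers more general matrices, follows the signs in successive tableaux [4, §8.1]. The proofs in [1] and [3], and those for related iterations in [5, 6], use the nonnegativity of the inverse of an M-matrix to show that the iterates increase. The bound in [1] needs a further induction to keep the index sets inside the support of $u$.

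Here no two iterates are compared, and no signs of inverses, tableaux or intermediate iterates have to be established. The proof consists of two short computations and a count. Both kinds of computation are classical. The first is the truncation argument for the weak maximum principle (see [7, Ch. II], and [3, Lemmas 4.1 and 5.2] for matrices). The second is the usual energy argument for uniqueness. In a proof by increasing iterates, they supply only the prerequisites, inverse positivity and uniqueness. The simplification is that, applied to the difference between an iterate and $u$, they give the theorems themselves.

We keep the notation of [1]. For $B\subset N=\{1,\dots,n\}$, the restrictions of a vector $v$ and of $A$ to the indices in $B$ are $v(B)$ and $A(B)$. Each $A(B)$ is positive definite. Problem (1) has a solution, because the coercive function $\frac12v^TAv-b^Tv$ attains its minimum over $v\ge0$, and (1) is the first-order condition there. Fix any solution $u$ and put

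$$P=\{i\in N:u_i>0\},\qquad P_0=\{i\in N:b_i>0\}.$$

By (1), $Au-b$ vanishes on $P$.

The following lemma says that a violated constraint identifies an element of $P$. The closest earlier statements we know are [1, Lemma 4], [8, Proposition 2] and, for PageRank problems, [9, Theorem 7]. They concern nonnegative vectors, or index sets reached by the expansion process. The lemma needs neither restriction, and this is why no induction is required.

**Lemma 1.** *Let $A$ be a Stieltjes matrix, $x\in R^n$ and $c=Ax-b$. Assume that $x_ic_i=0$ for all $i$. Then every index $i$ with $c_i<0$ lies in $P$.*

*Proof.* Put $d=x-u$ and $B=\{i:d_i\ge0\}$. Since $Au\ge b$, and $a_{ij}d_j\ge0$ for $i\in B$, $j\notin B$,

$$c(B)\ \ge\ (Ad)(B)\ \ge\ A(B)d(B). \tag{2}$$

For $i\in B$ we have $0\le d_i\le x_i$, so $d_ic_i=0$. Multiplying (2) by $d(B)^T\ge 0$ therefore gives $0\ge d(B)^TA(B)d(B)$. Hence $d(B)=0$, and (2) gives $c(B)\ge0$. Thus $c_i<0$ forces $i\notin B$ (trivially so if $B$ is empty), that is, $u_i>x_i=0$. ∎

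The method of [1] starts from $P_0$ and adjoins the indices of all violated constraints at each step.

**Algorithm DM.** For $k=0,1,\dots$:

(a) Compute the vector $u^{(k)}$ that vanishes outside $P_k$ and satisfies $A(P_k)u^{(k)}(P_k)=b(P_k)$. If $P_k$ is empty, this vector is $0$.

(b) Put $C^{(k)}=Au^{(k)}-b$ and $M_k=\{i\in N\setminus P_k:C_i^{(k)}<0\}$.

(c) If $M_k$ is empty, return $u^{(k)}$. Otherwise continue with $P_{k+1}=P_k\cup M_k$.

The main result of [1] has two parts.

**Theorem 1.** *For a Stieltjes matrix $A$, the condition $M_k=\emptyset$ implies $u^{(k)}=u$.*

**Theorem 2.** *For a Stieltjes matrix $A$, Algorithm DM reaches $M_{k_0}=\emptyset$ at an index $k_0$ with $0\le k_0\le |P|-|P_0|$.*

By (a), $C^{(k)}$ vanishes on $P_k$ and $u^{(k)}$ vanishes outside it. So Lemma 1 applies to $x=u^{(k)}$, as well as to $x=0$, and yields

$$P_0\subset P,\qquad M_k\subset P\quad\text{at every step } k. \tag{3}$$

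*Proof of Theorem 1.* Write $x=u^{(k)}$ and $c=C^{(k)}$. Then $x^Tc=0$, and $c\ge0$ because $M_k$ is empty. By (3), $P_k\subset P$, so $x$, like $u$, is orthogonal to $Au-b$. Since $A(x-u)=c-(Au-b)$,

$$(x-u)^TA(x-u)=(x-u)^Tc=-u^Tc\le0 .$$

Positive definiteness gives $x=u$. ∎

*Proof of Theorem 2.* By (b), (c) and (3), the sets $M_0,M_1,\dots$ are pairwise disjoint subsets of $P\setminus P_0$. At most $|P|-|P_0|$ of them can be nonempty. ∎

**Remark 1.** The algorithm solves at most $|P|-|P_0|+1$ systems, each of order at most $|P|$, so it uses polynomially many arithmetic operations. The two facts quoted without proof in [1], uniqueness and inverse positivity, were not used. Uniqueness follows because the output does not depend on which solution $u$ was fixed. For $b>0$ we have $P_0=N$, so $A^{-1}b=u\ge0$, and $A^{-1}\ge0$ follows by continuity.

**Remark 2.** The question left open in [1, Remark 2] is whether $P_0$ may be replaced by an arbitrary subset of $P$. The same proof shows that it may, and identifies all valid starting sets. Let $Z^*=\{i:(Au-b)_i=0\}$, which contains $P$.

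*For a Stieltjes matrix $A$, Algorithm DM started from any $Q\subset N$ stops at an index $k_0\le|P\setminus Q|$. It returns $u$ if and only if $Q\subset Z^*$.*

Indeed, by Lemma 1 the $M_k$ are disjoint subsets of $P\setminus Q$, which gives the bound. If $Q\subset Z^*$, then every $P_k\subset Z^*$. So $u^{(k)}$ is still orthogonal to $Au-b$, and the proof of Theorem 1 applies. Conversely, the residual of the output vanishes on $Q$, so the output can equal $u$ only if $Q\subset Z^*$.

With such a start the iterates need not be nonnegative. For

$$A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad b=\begin{pmatrix}5\\-1\end{pmatrix},\qquad Q=\{2\},$$

one has $u=(3,1)^T$ and $Q\subset P$, but $u^{(0)}=(0,-\tfrac12)^T$. For methods that may also delete indices, arbitrary starts are treated in [5, 10].
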